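# The Minimax Risk of Over-the-Air Sparse Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $n$ nodes observes a $k$-sparse vector in $\mathbb R^d$ under Gaussian noise of variance $\sigma^2$, and the nodes share $s$ uses of a Gaussian multiple-access channel (MAC). Lee, Barnes, Zhan and Özgür showed that, with $s$ of order $k\log(d/k)$, linear compression gives squared error $O(\sigma^2 d\log(d/k)/n)$, plus terms that grow with the signal amplitude. We show that the optimal risk at this bandwidth and a fixed signal-to-noise ratio is of order $k\sigma^2\log(1+d/(nk))$, which is logarithmic in the ambient dimension. More generally, under mild conditions we determine the minimax risk up to constant factors at all larger bandwidths, and we find its exact leading constant in a high-dimensional regime. Our scheme thresholds each sample and transmits it by phase modulation. Our converse covers all encoders, including nonlinear ones that differ from node to node.**

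## I. Introduction

A $k$-sparse mean in $\mathbb R^d$ can be estimated from $n$ Gaussian samples with squared error of order $k\sigma^2\log(ed/k)/n$. The ambient dimension costs only a logarithm, which is what makes sparse models useful. When the samples sit on separate wireless devices, we must ask how much of this benefit survives the channel.

Much of the literature on this question gives each node a reliable link and a budget of bits [1]–[4]. Its conclusions are pessimistic: for weak signals, the risk of sparse mean estimation is linear in $d$. Lee, Barnes and Özgür [5] worked with the physical channel instead. They showed for dense models that letting a Gaussian MAC add the samples is far better than dividing its capacity among the nodes. They also proved a converse for dense models, which carries a factor logarithmic in the total received power.

Lee, Barnes, Zhan and Özgür [6] extended this approach to sparse models. Their nodes multiply their samples by a compressed sensing matrix, so that $O(k\log(d/k))$ channel uses suffice. Their Theorem 2 is the best guarantee we know of for this problem, but its leading term $\sigma^2d\log(d/k)/n$ is again at least linear in $d$. The cause is noise folding [7]: a linear map carries the noise of all $d$ coordinates into the compressed vector. Since [6] gives no converse for analog schemes, two questions remain. Is the linear dependence on $d$ necessary? What is the best risk of any scheme?

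This paper answers both. We construct a scheme whose risk is logarithmic in $d$, and we prove a lower bound that matches it up to a constant factor. The main difficulty in the converse is that a channel use can carry order $\log n$ nats, while our scheme obtains only a constant number of useful measurements from it. We show that the remaining capacity is consumed by the act of adding $n$ independent signals.

Several ingredients have precedents. Amiraz, Krauthgamer and Nadler [8] used local thresholding for support recovery over digital links, assuming a minimum signal strength. Tepedelenlioglu and Narasimhamurthy [9] used phase modulation to estimate a scalar over a MAC. Our codewords are random Fourier features [10], which have also been used for compressive learning [11] and sparse recovery [12]. The converse starts from a reduction to one-coordinate detection with a truncated likelihood ratio, in the manner of [2]. It uses standard entropy inequalities for sums [13], and its theme that addition has a logarithmic information cost appears in the streaming coin problem [14]. The bounds for digital protocols do not transfer to the MAC without loss, because the samples become dependent once their sum is observed.

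Section II sets up the problem and Section III collects tools. Sections IV and V state the upper and lower bounds, Section VI compares them with earlier results, and Section VII contains the proofs.

## II. Problem formulation

We use the model of [6]. Sender $i=1,\dots,n$ observes an independent sample $U_i\sim\mathcal N(\theta,\sigma^2I_d)$, where
$$\theta\in\Theta\triangleq\{\theta\in[-B,B]^d:\|\theta\|_0\le k\},\qquad 1\le k\le d.$$
It transmits $X_i\in\mathbb R^s$, a measurable function of $U_i$, subject to $\mathbb E_\theta\|X_i\|^2\le sP$ for every $\theta\in\Theta$. There is no feedback or shared randomness. The receiver forms $\hat\theta$ from
$$Y=X_1+\dots+X_n+Z,\qquad Z\sim\mathcal N(0,\sigma_{\rm n}^2I_s).$$
The **minimax risk** $\mathcal R$ is the infimum of $\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2$ over all encoders and estimators.

Logarithms are natural. Write
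$$\rho\triangleq\frac P{\sigma_{\rm n}^2},\qquad E\triangleq n^2\rho s,\qquad L\triangleq\log\frac{ed}k,\qquad \Lambda\triangleq L+\log\Big(1+\frac B\sigma\Big),\qquad \ell\triangleq\log(en).$$
Our results are expressed through
$$\lambda\triangleq\frac{dL}{ns}\Big(1+\frac{\sigma_{\rm n}^2}{nP}\Big)=\frac{dL}{ns}+\frac{dL}E,\qquad \psi\triangleq\frac Ln+\log(1+\lambda).\tag{1}$$

Constructions, lemmas and proofs use the normalization $\sigma=\sigma_{\rm n}=1$, so that $P=\rho$. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute, except that in the lower bounds they may depend on the exponent $\gamma$ of Theorem 2.

## III. Gaussian measure and random codes: preliminaries

Let $\iota=\sqrt{-1}$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$, so inner products are real. Norms are Euclidean for vectors and operator norms for matrices. The symbols $W,W'$ denote independent standard Gaussians of the appropriate dimension.

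We use three classical facts.

- *Gaussian concentration* [15]. If a real function $F$ is $K$-Lipschitz, then $\operatorname{var}F(W)\le K^2$ and $\Pr\{F(W)>\mathbb EF(W)+z\}\le e^{-z^2/(2K^2)}$.
- *Dudley's inequality* [16]. If $\mathcal T$ has covering numbers $N(\epsilon)$, then $\mathbb E\sup_{u\in\mathcal T}\langle W,u\rangle\le C\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon$.
- *The Maurey–Pisier inequality* [17, Thm. 2.2]. If $F$ is a Lipschitz map between Euclidean spaces, with derivative $F'$, and $\Psi$ is convex, then
$$\mathbb E\Psi\big(F(W)-\mathbb EF(W)\big)\le\mathbb E\Psi\big(\tfrac\pi2F'(W)W'\big).\tag{2}$$

The scheme uses two fixed codes. Their existence is proved in Section VII-D.

**Lemma 1.** *If $m\ge CkL$, there is $A\in\{\pm1\}^{m\times d}$, with rows $a_r$ and column submatrices $A_S$, such that:*

*(a) $\|Au\|^2\le2m\|u\|^2$ for every $2k$-sparse $u$;*

*(b) $\|A_S\|^2\le C\big(m+|S|\log(ed/|S|)\big)$ for every nonempty $S$;*

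*(c) for every $2k$-sparse unit vector $u$, at least $m/16$ rows satisfy $1/4\le|\langle a_r,u\rangle|\le8$.*

**Lemma 2.** *Let $\mathcal X\subseteq[-2B,2B]^d$ consist of $k$-sparse vectors, let $\mathcal Z=\mathcal X\cap\mathbb Z^d$, and let $R>0$. Then $|\mathcal Z|\le e^{4k\Lambda}$. If $m\ge Ck\Lambda$, there is a $(2/R)$-Lipschitz map $\Gamma_0$ from $\mathcal X$ to the unit sphere of $\mathbb C^m$ such that $\langle\Gamma_0(x),\Gamma_0(x')\rangle\le1/4$ whenever $x,x'\in\mathcal Z$ and $\|x-x'\|\ge2R$.*

## IV. Achievability

### A. Estimation scheme

The scheme has two thresholds $t\ge\mu>0$. Let $\phi_t(u)=\operatorname{sign}(u)(|u|-t)_+$. Scalar functions act on vectors coordinatewise. We first describe the scheme under the condition
$$\min\{s,E\}\ge C_0k\Lambda,\tag{3}$$
where $C_0$ is a sufficiently large absolute constant. Set
$$m=\lfloor s/4\rfloor,\qquad \nu=de^{-t^2/2},\qquad V=k+\nu+\frac\Lambda n,\qquad \omega=\frac1{4000\sqrt V}.$$
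With $A$ from Lemma 1, define the *fine code*
$$\Gamma(x)=m^{-1/2}\big(e^{\iota\omega\langle a_r,x\rangle}\big)_{r\le m}.$$
Because the entries of $A$ are signs, the mean of a random codeword is exactly a multiple of another codeword.

**Proposition 1.** *Suppose $V\ge k+\nu$ and $\omega=1/(4000\sqrt V)$. There is an odd differentiable function $g$ with*
$$\tfrac12\Pr\{|u+W|>t\}\le g'(u)\le2\tag{4}$$
*such that, for every $\theta\in\Theta$ and some $\kappa=\kappa(\theta)\in[\frac12,1]$,*
$$\mathbb E_\theta\,\Gamma(\phi_t(U_i))=\kappa\,\Gamma(g(\theta)),\qquad \mathbb E_\theta\|\phi_t(U_i)-g(\theta)\|^2\le2V.\tag{5}$$

Let $\mathcal X=g(\Theta)$. This is the set of $k$-sparse vectors in $[-g(B),g(B)]^d\subseteq[-2B,2B]^d$. Let $\Pi$ be a nearest-point map onto $\mathcal X$, and take the *coarse code* $\Gamma_0$ from Lemma 2 with $R=200\sqrt V$. All ties are broken measurably. Sender $i$ transmits
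$$X_i=\sqrt{sP/2}\;\Big(\Gamma_0\big(\Pi\phi_t(U_i)\big),\ \Gamma\big(\phi_t(U_i)\big)\Big)$$
over $4m\le s$ real channel uses. The power constraint holds for every sample, since $\|X_i\|^2=sP$.

The receiver divides its observation by $n\sqrt{sP/2}$ to obtain $(y_0,y)$, and proceeds as follows.

1) Find $\tilde x$ maximizing $\langle y_0,\Gamma_0(x')\rangle$ over $x'\in\mathcal Z$.

2) Find $\hat x$ maximizing $\langle y,\Gamma(x')\rangle$ over $x'\in\mathcal X$ with $\|x'-\tilde x\|\le401\sqrt V$.

3) Output $\hat\theta=\phi_\mu(g^{-1}(\hat x))$.

If (3) fails, we take $V=k+\nu+kB^2$ instead, omit the coarse code, and set $\tilde x=0$.

### B. Main result on squared error risk

**Theorem 1.** *There are absolute constants $C_0,C_1$ such that, whenever $s\ge C_0kL$,*
$$\mathcal R\le C_1k\sigma^2\left[\frac Ln+\log\left(1+\frac{dL}{ns}\Big(1+\frac{\sigma_{\rm n}^2}{nP}\Big)\right)\right]+C_1kB^2\,\frac{kL}{s}\,\frac{\sigma_{\rm n}^2}{n^2P}.\tag{6}$$
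*If (3) holds, the last term can be deleted, so that $\mathcal R\le C_1k\sigma^2\psi$.*

The bound is attained with $t=\mu=\sqrt{2\log(1+\lambda)}$. Thresholding reduces the number of noise coordinates that fold from $d$ to about $\nu$, at the price of a squared bias of order $kt^2$. Phase modulation avoids spending power on the amplitude $B$.

## V. Converse

### A. Lower bound for all schemes

**Theorem 2.** *Suppose $\rho\le(2n)^\gamma$ for some $\gamma\ge0$. If $n\ge L^2$ or $\lambda\ge\sqrt n$, then for every $s\ge1$,*
$$\mathcal R\ge c_\gamma\,k\min\{B^2,\sigma^2\psi\},\tag{7}$$
*where $c_\gamma>0$ depends only on $\gamma$. If neither condition holds, (7) remains true with $\psi/\ell^2$ in place of $\psi$.*

The condition $n\ge L^2$ allows $d/k$ to be as large as $e^{\sqrt n-1}$. In the remaining case, the loss $\ell^2$ is $O(\log^2(eL))$.

### B. The minimax risk

Theorems 1 and 2, together with the estimator $\hat\theta=0$, give the following characterization.

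**Corollary 1.** *If (3) holds, $\rho\le(2n)^\gamma$ and $n\ge L^2$, then, up to factors depending only on $\gamma$,*
$$\mathcal R\asymp k\min\left\{B^2,\ \sigma^2\Big[\frac Ln+\log(1+\lambda)\Big]\right\}.$$

When $\lambda$ is large, a different choice of thresholds also attains the optimal constant.

**Theorem 3.** *Fix $\gamma\ge0$ and $\delta\in(0,1)$. Consider a sequence of problems satisfying (3), with $1/n\le\rho\le(2n)^\gamma$, $L=n^{o(1)}$, $\lambda\to\infty$, $\lambda\le n^{1-\delta}$ and $B^2\ge\sigma^2\log\lambda$. Then*
$$\mathcal R=(1+o(1))\,k\sigma^2\log\lambda.$$

## VI. Comparison to earlier bounds and digital schemes

For $s$ a large constant multiple of $k\log(d/k)$, Theorem 2 of [6] bounds the risk by
$$C\sigma^2\frac dn\log\Big(\frac dk\Big)\left[1+\frac{\sigma_{\rm n}^2}{nP}\frac ds\Big(1+\frac{B^2}{\sigma^2}\Big)\right]+4B^2de^{-0.15s}.\tag{8}$$
Suppose $k\le d/2$. At this bandwidth, $\log(1+\lambda)\le\lambda$ shows that (6) is at most
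$$C\sigma^2\frac dn\Big(1+\frac1{n\rho}\Big)+\frac{CkB^2}{n^2\rho}.$$
Thus (6) improves on (8) by a factor of order at least $\log(d/k)$, for all $n$, $P$ and $B$. The gain is much larger when $d\gg nk$.

Our converse also gives a benchmark for *digital schemes*. As in [6], each sender in such a scheme delivers a message of $\frac s{2n}\log(1+n\rho)$ nats without error.

**Proposition 2.** *If $\rho\le(2n)^\gamma$, every digital scheme has worst-case risk at least*
$$c_\gamma k\min\{B^2,\sigma^2\ell^{-2}\log(1+n\lambda)\}.$$

Table I summarizes the comparison. Its second row uses $\lambda\asymp d/(nk)$ and $\log(1+x/n)\ge n^{-1}\log(1+x)$, which absorbs the term $L/n$.

**TABLE I.** Risk for $s\asymp kL$ satisfying (3), fixed $\rho$, $\sigma=1$, $B^2\ge L$, $k\le d/2$ and $n\ge L^2$

| Schemes | Risk |
|---|---|
| Linear scheme of [6] | $O\big(dL/n+d^2B^2/(n^2k)+B^2de^{-0.15s}\big)$ |
| Optimal scheme (Corollary 1) | $\Theta\big(k\log(1+d/(nk))\big)$ |
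| Digital schemes (Proposition 2) | $\Omega(kL/\ell^2)$ |

The risk changes character at $n\asymp d/k$. Above this point it is of order $d/n$, so there no encoder can avoid noise folding. Below it, the cost of the ambient dimension is logarithmic.

Our results have some limits. The decoder searches over sparse vectors, and we do not claim that it runs in polynomial time. We do not determine the risk when (3) fails or when $\rho$ is superpolynomial in $n$. We also do not treat the Bernoulli model of [6].

## VII. Proofs

### A. Achievability

Write $\phi=\phi_t$.

*Proof of Proposition 1.* Define
$$p(u)=\Pr\{|u+W|>t\},\qquad \bar\phi(u)=\mathbb E\phi(u+W),\qquad \chi(u)=\mathbb Ee^{\iota\omega\phi(u+W)},$$
and let $\varsigma(u)=\operatorname{var}\phi(u+W)\le1$.

For $a\ge0$, the overshoot $W-a$ given $W>a$ has density proportional to $e^{-az-z^2/2}$ on $z>0$. It is therefore stochastically smaller than $|W|$, which gives
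$$\mathbb E\phi(u+W)^2\le p(u)\qquad(|u|\le t).\tag{9}$$
Since $p(0)\le e^{-t^2/2}$, it follows that $\sum_j\varsigma(\theta_j)\le k+\nu\le V$.

Taylor's theorem gives $|e^{-\iota\omega\bar\phi}\chi-1|\le\omega^2\varsigma/2\le1/8$. We may therefore define
$$g=\bar\phi+\omega^{-1}\operatorname{Arg}\big(e^{-\iota\omega\bar\phi}\chi\big).$$
Then $\chi=|\chi|e^{\iota\omega g}$ and $|g-\bar\phi|\le1$. The function $g$ is odd because $\bar\phi$ is odd and $\chi(-u)=\overline{\chi(u)}$.

As $a_{rj}=\pm1$, independence of the coordinates gives
$$\mathbb Ee^{\iota\omega\langle a_r,\phi(U_i)\rangle}=\kappa\,e^{\iota\omega\langle a_r,g(\theta)\rangle},\qquad \kappa=\prod_j|\chi(\theta_j)|\ge1-\frac{\omega^2V}2\ge\frac12 .$$
Also $g(0)=\bar\phi(0)=0$, so $\mathbb E\|\phi(U_i)-g(\theta)\|^2\le V+k$. This proves (5).

For (4), we have $g'=\omega^{-1}\operatorname{Im}(\chi'/\chi)\le p/|\chi|\le2$. With $\zeta=\phi(u+W)-\phi(u+W')$, the same derivative equals
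$$g'(u)=|\chi(u)|^{-2}\,\mathbb E\big[\mathbf 1\{|u+W|>t\}\cos\omega\zeta\big].$$
We claim that $\mathbb E[\mathbf 1\{|u+W|>t\}\zeta^2]\le4p(u)$. If $|u|\ge t$, this follows from $\mathbb E\zeta^2\le2$ and $p(u)\ge\frac12$. Otherwise (9) bounds the left side by $2p+2p^2$. Since $\cos z\ge1-z^2/2$, we conclude that $g'\ge p(1-2\omega^2)\ge p/2$. □

The next lemma serves for both Theorem 1 and Theorem 3.

**Lemma 3.** *Let $s\ge C_0kL$. Put $B_*=0$ if (3) holds and $B_*=B$ otherwise. For every $\theta\in\Theta$, the scheme satisfies*
$$\sqrt{\frac{\mathbb E\|\hat\theta-\theta\|^2}k}\le\mu+\frac C{\Pr\{W>t-\mu\}}\left[\frac Ln+(1+t^2)\lambda e^{-t^2/2}+(1+B_*^2)\frac{kL}E\right]^{1/2}.\tag{10}$$

*Proof.* Let $x=g(\theta)$. After the receiver's rescaling, each real coordinate of the channel noise has variance $2/E$.

*Step 1: coarse decoding.* Let $\mathcal E=\{\|\tilde x-x\|\le401\sqrt V\}$. If (3) fails, then $\|x\|\le2B\sqrt k\le2\sqrt V$, so $\mathcal E$ is certain.

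Suppose (3) holds. Rounding $x$ toward zero gives $x^\circ\in\mathcal Z$ with $\|x^\circ-x\|\le\sqrt V$. The variable $\bar D=\frac1n\sum_i\|\phi(U_i)-x\|$ is an $n^{-1/2}$-Lipschitz function of the samples, with mean at most $\sqrt{2V}$. Hence $\bar D\le5\sqrt V$ except with probability $e^{-6nV}$. Because $\|\Pi z-x\|\le2\|z-x\|$, on this event
$$\Big\|\frac1n\sum_i\Gamma_0(\Pi\phi(U_i))-\Gamma_0(x^\circ)\Big\|\le\frac2R\big(2\bar D+\sqrt V\big)\le\frac18 .$$

Except with probability $2e^{4k\Lambda-E/256}$, the channel noise has inner product at most $1/8$ in absolute value with every $\Gamma_0(x')$, $x'\in\mathcal Z$. When both events occur, $x^\circ$ scores at least $3/4$ in the first decoding step. Every point at distance at least $2R$ from $x^\circ$ scores at most $1/2$. So $\mathcal E$ occurs.

We always have $\|\hat x-x\|^2\le16kB^2$. Using $B^2\le e^{2\Lambda}$, $nV\ge n+\Lambda$ and (3), we obtain
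$$\mathbb E\big[\|\hat x-x\|^2\mathbf 1_{\mathcal E^c}\big]\le16kB^2\big(e^{-6nV}+2e^{4k\Lambda-E/256}\big)\le Ck\Big(\frac1n+\frac1E\Big).\tag{11}$$

*Step 2: fine decoding.* Let $\mathcal H$ be the set of $2k$-sparse $h$ with $0<\omega\|h\|\le1/4$. Since $|e^{\iota z}-1|\ge2|z|/\pi$ for $|z|\le2$, Lemma 1(c) gives
$$\|\Gamma(x+h)-\Gamma(x)\|\ge\frac{\omega\|h\|}{8\pi}\qquad(h\in\mathcal H).\tag{12}$$
Define the set and seminorm
$$\mathcal T=\Big\{\pm\frac{\Gamma(x+h)-\Gamma(x)}{\omega\|h\|}:h\in\mathcal H\Big\},\qquad \|z\|_*=\sup_{u\in\mathcal T}\langle z,u\rangle.$$

By (5), $y=\kappa\Gamma(x)+\xi$ with $\mathbb E\xi=0$. On $\mathcal E$, the error $\hat x-x$ is zero or lies in $\mathcal H$, and $x$ is feasible in the second decoding step. Codewords have unit norm, so optimality of $\hat x$ yields
$$\frac\kappa2\|\Gamma(\hat x)-\Gamma(x)\|^2\le\langle\xi,\Gamma(\hat x)-\Gamma(x)\rangle\le\omega\|\hat x-x\|\,\|\xi\|_* .$$
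Together with (12), this gives
$$\|\hat x-x\|\mathbf 1_{\mathcal E}\le C\omega^{-1}\|\xi\|_*.\tag{13}$$

*Step 3: the size of $\mathcal T$.* Up to sign and a fixed isometry, the elements of $\mathcal T$ are the vectors
$$m^{-1/2}\Big(\frac{e^{\iota\beta\langle a_r,u\rangle}-1}\beta\Big)_{r\le m},$$
where $u$ is a $2k$-sparse unit vector and $0<\beta\le1/4$. By Lemma 1(a), they have norm at most $\sqrt2$.

The derivatives of $(e^{\iota\beta z}-1)/\beta$ in $z$ and in $\beta$ are bounded by $1$ and $z^2/2$, and $|\langle a_r,u\rangle|\le\sqrt{2k}$. On a fixed support, the parametrization is thus $\sqrt2$-Lipschitz in $u$ and $\sqrt k$-Lipschitz in $\beta$. At most $e^{2kL}$ supports are needed. So for $\epsilon\le2$, the set $\mathcal T$ has covering numbers at most $e^{2kL}\sqrt k\,(C/\epsilon)^{2k+1}$. Dudley's inequality and Gaussian concentration give
$$\mathbb E\|W\|_*^2\le CkL.\tag{14}$$

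*Step 4: the noise.* By (14), the channel part of $\xi$ has mean squared seminorm at most $CkL/E$. The sampling part is $F-\mathbb EF$, where $F=\frac1n\sum_i\Gamma(\phi(U_i))$ is a Lipschitz function of the Gaussian samples. With $S_i=\{j:|U_{ij}|>t\}$, its derivative satisfies, almost everywhere,
$$\|F'\|^2\le\frac{\omega^2}{n^2m}\sum_i\|A_{S_i}\|^2.$$

Split $S_i$ into its parts inside and outside the support of $\theta$. The first part contributes at most $2m$ to $\|A_{S_i}\|^2$. The second has expected size at most $\nu$, and $z\log(ed/z)$ is concave and increasing on $[0,d]$. Lemma 1(b) therefore gives $\mathbb E\|A_{S_i}\|^2\le C(m+(1+t^2)\nu)$.

Given the samples, $F'W'$ is Gaussian with covariance at most $\|F'\|^2I$. Adding an independent centered Gaussian can only increase the mean of a convex function. Hence (2) and (14) give $\mathbb E\|F-\mathbb EF\|_*^2\le CkL\,\mathbb E\|F'\|^2$. Substituting into (13),
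$$\mathbb E\big[\|\hat x-x\|^2\mathbf 1_{\mathcal E}\big]\le CkL\Big[\frac1n+\frac{(1+t^2)\nu}{ns}+\frac VE\Big].$$
Now add (11) and insert the value of $V$, noting that $\Lambda\le E$ under (3). By (1), $\mathbb E\|\hat x-x\|^2$ is at most $Ck$ times the bracket in (10).

*Step 5: inversion.* Put $q=\frac12\Pr\{W>t-\mu\}$. By (4), $g$ is increasing and $g'\ge q$ outside $(-\mu,\mu)$. Thus $\phi_\mu\circ g^{-1}$ is $q^{-1}$-Lipschitz, and
$$\|\hat\theta-\theta\|\le\|\phi_\mu(\theta)-\theta\|+q^{-1}\|\hat x-x\|\le\sqrt k\,\mu+q^{-1}\|\hat x-x\|.$$
Minkowski's inequality gives (10). □

*Proof of Theorem 1.* If $E<kL$, then (3) fails and $\hat\theta=0$ satisfies (6). Otherwise take $t^2=\mu^2=2\log(1+\lambda)$ in Lemma 3, so that $\Pr\{W>t-\mu\}=\frac12$. Both claims follow from
$$\frac{(1+t^2)\lambda}{1+\lambda}\le3\log(1+\lambda),\qquad \frac{kL}E\le\min\{1,\lambda\}\le2\log(1+\lambda).\qquad\square$$

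### B. Converse

Fix any scheme. For $0<\mu\le B$ and $w\in(\mu/2,\infty]$, define
$$f(u)=\big(e^{\mu(u-\mu/2)}-1\big)\mathbf 1\{|u-\mu/2|\le w\},$$
$$v=e^{\mu^2}-1,\qquad M=e^{\mu w}-1,\qquad \tau=e^{-(w-\mu/2)^2/2}.$$
The interval $|u-\mu/2|\le w$ has the same probability under $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Hence $\mathbb Ef(W)=0$, and $1+f$ is a probability density relative to $\mathcal N(0,1)$. We call this law *tilted*. It lies within total variation $\tau$ of $\mathcal N(\mu,1)$. Moreover, $\mathbb Ef(W)^2\le v$ and $|f|\le M$.

For $|\alpha|\le1/M$ we have $\mathbb Ee^{\alpha f(W)}\le e^{\alpha^2v}$. The Donsker–Varadhan formula then gives, for any law $\eta$ on $\mathbb R$,
$$|\mathbb E_\eta f|\le\alpha v+\alpha^{-1}D\big(\eta\,\|\,\mathcal N(0,1)\big),\qquad 0<\alpha\le1/M.\tag{15}$$

For $\theta\in\Theta$, let $Q$ be the law of $Y$. If $\theta_j=0$, let $Q_j$ be the law of $Y$ when coordinate $j$ of every sample is tilted. Define
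$$\mathcal D=\sup_{\theta\in\Theta}\frac1d\sum_{j:\theta_j=0}\min\Big\{\mathrm{TV}(Q_j,Q),\ \frac{D(Q_j\|Q)}L\Big\}.$$

**Lemma 4.** *If the scheme has worst-case risk $rk\mu^2$, then for every $\epsilon\in(0,1)$,*
$$r\Big[\frac1{(1-\epsilon)^3}+\frac{2e}{\epsilon^3L}\Big]\ge1-n\tau-\frac{2\mathcal D}\epsilon.\tag{16}$$
*In particular, $n\tau\le1/4$ and $\mathcal D\le1/16$ imply $r\ge1/104$.*

*Proof.* Form $k$ disjoint blocks of $b=\lfloor d/k\rfloor$ coordinates, so that $kb\ge d/2$. Define a prior $\pi$ on $\Theta$ with independent blocks. Each block is zero with probability $\epsilon$, and otherwise has a single entry $\mu$ at a uniform position. Coordinates outside the blocks are zero.

Choose $j$ uniformly among the $kb$ coordinates, and draw $\theta$ from $\pi$ conditioned on the block of $j$ being zero. The pair $(\theta,j)$ has mass at most $2\pi(\theta)/(\epsilon d)$. With $\theta'=\theta+\mu e_j$, the pair $(\theta',j)$ has mass $\pi(\theta')\mathbf 1\{\theta'_j=\mu\}/((1-\epsilon)k)$.

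Let $\mathcal A_j=\{\hat\theta_j\ge\epsilon\mu\}$. A false alarm costs at least $\epsilon^2\mu^2$ in squared error, and a miss costs at least $(1-\epsilon)^2\mu^2$. Averaging over $(\theta,j)$ therefore gives
$$\mathbb E\,Q(\mathcal A_j)\le\frac{2rk}{\epsilon^3d},\qquad \mathbb E\,Q_j(\mathcal A_j)\ge1-\frac r{(1-\epsilon)^3}-n\tau.$$
The Donsker–Varadhan formula applied to $L\mathbf 1_{\mathcal A_j}$, and the definition of total variation, give
$$Q_j(\mathcal A_j)\le\min\Big\{\mathrm{TV}(Q_j,Q),\frac{D(Q_j\|Q)}L\Big\}+\frac{e^L}LQ(\mathcal A_j).$$
Average this and use $e^L=ed/k$ to obtain (16). The last claim is the case $\epsilon=\frac12$. □

It remains to bound $\mathcal D$. Fix $\theta\in\Theta$. All information quantities below are computed under $\theta$, and sums over $j$ run over its zero coordinates. We repeatedly use the fact that $\sum_aI(\zeta_a;S)\le I((\zeta_a)_a;S)$ for independent variables $\zeta_a$. Put
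$$s_*=\frac{s\,n\rho}{1+n\rho},\qquad H=\frac s2\log(1+2n\rho).$$
By (1) and the assumption $\rho\le(2n)^\gamma$,
$$\frac{s_*}d=\frac L{n\lambda},\qquad H\le C\ell s_*.\tag{17}$$

The next lemma is what removes the factor $\ell$ in (17). For an integer $G$, let $T$ contain each sender independently with probability $1/G$. Set
$$S_T=\sum_{i\in T}X_i+G^{-1/2}Z,\qquad J(G)=\mathbb E_T\sum_{i\in T}\sum_jI(U_{ij};S_T),$$
where each mutual information is computed with $T$ fixed.

**Lemma 5.** *For all sufficiently large $n$, some integer $G\in[n^{2/3},n^{5/6}]$ satisfies $J(G)\le Cs_*$.*

*Proof.* Let $\Phi(G)=\mathbb E_Th(S_T)$, where $h$ is differential entropy. Form $T'$ by keeping each member of $T$ with probability $\frac12$. Then
$$h(S_T)-h\Big(\sum_{i\in T'}X_i+G^{-1/2}Z\Big)=I(U_{T\setminus T'};S_T)\ge\sum_{i\in T\setminus T'}\sum_jI(U_{ij};S_T).$$
Halving the noise variance only lowers the second entropy. Taking expectations gives
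$$\Phi(G)-\Phi(2G)\ge\tfrac12J(G).$$

For $1\le G\le n$, the noise and the power constraint imply
$$\tfrac s2\log(2\pi e/n)\le\Phi(G)\le\tfrac s2\log\big(2\pi e(1+n\rho)\big).$$
The interval $[n^{2/3},n^{5/6}]$ contains at least $c\log n$ powers of two. By telescoping, the sum of $J(G)$ over them is at most $s\log(n(1+n\rho))\le Cs\log n$. One of them thus has $J(G)\le Cs$.

For every $G$ we also have $J(G)\le\mathbb E_T\frac s2\log(1+|T|G\rho)\le sn\rho/2$. Finally, $s\min\{1,n\rho\}\le2s_*$. □

**Lemma 6.** *Let $w<\infty$.*

*(a) $\mathcal D\le CM^2\ell/\lambda$.*

*(b) $\mathcal D\le C\sqrt{v\ell L/\lambda}+CM\ell L/(n\lambda)$.*

*(c) There is a constant $n_0$ such that, if $n\ge\max\{n_0,L^2\}$, $w=3\sqrt{\log n}$ and $\mu\le10^{-2}\sqrt{\log n}$, then $n\tau\le1/n$ and $\mathcal D\le Cv/\lambda+1/n$.*

*Proof of (a).* Let $Y_i=X_i+Z_i$, with independent $Z_i\sim\mathcal N(0,I_s/(2n))$. The output $Y$ can be simulated by summing the $Y_i$ and adding independent noise. Tilting $U_{ij}$ multiplies the density of $Y_i$ by $1+f_{ij}$, where $f_{ij}=\mathbb E[f(U_{ij})\mid Y_i]$. Put $\delta_{ij}=\mathbb Ef_{ij}^2$ and $\Delta_j=\sum_i\delta_{ij}$.

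Relative entropy is at most $\chi^2$-divergence, so data processing gives $D(Q_j\|Q)\le\Delta_j$. Pinsker's inequality gives $\delta_{ij}\le2M^2I(U_{ij};Y_i)$, and $\sum_jI(U_{ij};Y_i)\le H$. By (17),
$$\frac1d\sum_j\Delta_j\le\frac{2M^2nH}d\le\frac{CM^2\ell L}\lambda,\tag{18}$$
which proves (a).

*Proof of (b).* Let $\Sigma_i=X_1+\dots+X_i+Z$, and tilt the senders one at a time in the order $n,\dots,1$. When sender $i$ is tilted, the senders already tilted contribute an independent summand. By data processing and (15), for $0<\alpha\le1/M$,
$$\mathrm{TV}(Q_j,Q)\le\frac12\sum_i\mathbb E\big|\mathbb E[f(U_{ij})\mid\Sigma_i]\big|\le\frac12\Big(n\alpha v+\frac1\alpha\sum_iI(U_{ij};\Sigma_i)\Big).$$
Furthermore,
$$\sum_{i,j}I(U_{ij};\Sigma_i)\le\sum_i\big[h(\Sigma_i)-h(\Sigma_{i-1})\big]\le H.$$
Choosing $\alpha=\min\{1/M,\sqrt{H/(dnv)}\}$ yields $\mathcal D\le\sqrt{nvH/d}+MH/(2d)$. Now apply (17).

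*Proof of (c).* The bound on $n\tau$ is immediate. Since $M\le\mu we^{\mu w}$ and $v\ge\mu^2$, for large $n$ we have
$$M\le n^{0.03},\qquad M^2/v\le9n^{0.06}\log n\le n^{1/13}.\tag{19}$$

Take $G$ from Lemma 5 and put $\bar n=n/G\ge n^{1/6}$. Assign the senders independently and uniformly to $G$ groups. Call the partition *balanced* if every group has at most $2\bar n$ members. By the Chernoff bound, this has probability at least $1-Ge^{-\bar n/3}\ge\frac12$.

Fix a balanced partition. Give each group $T$ its own output $S_T$, with independent noise of variance $1/G$ per coordinate. These outputs are independent, and their sum has the law of $Y$. Because $|T|/(2n)\le1/G$, we can generate $S_T$ from $(Y_i)_{i\in T}$ and further independent noise.

The likelihood ratio of $S_T$ under tilting is then $\mathbb E[\prod_{i\in T}(1+f_{ij})\mid S_T]$. On expanding the product, its linear term is
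$$\xi_{Tj}=\sum_{i\in T}\mathbb E[f(U_{ij})\mid S_T].$$
For fixed $j$, the $f_{ij}$ are independent and centered, so their products over distinct sets are orthogonal. Conditional expectation contracts second moments. Bounding relative entropy by $\chi^2$-divergence in each group gives
$$D(Q_j\|Q)\le2\sum_T\mathbb E\xi_{Tj}^2+2\sum_T\ \sum_{T'\subseteq T,\,|T'|\ge2}\ \prod_{i\in T'}\delta_{ij}.\tag{20}$$

We first bound the linear terms. Write $\xi=\xi_{Tj}$ and $z=\bar nv/M^2\ge n^{1/6-1/13}$. Let
$$K=\sum_{i\in T}D\big(P_{U_{ij}\mid S_T}\,\|\,\mathcal N(0,1)\big),$$
which is a function of $S_T$ with mean $\sum_{i\in T}I(U_{ij};S_T)$. By (15), $|\xi|\le2\bar nv\alpha+K/\alpha$ for all $0<\alpha\le1/M$. When $0<|\xi|\le4zM$, the choice $\alpha=|\xi|/(4\bar nv)$ gives $\xi^2\le8\bar nvK$.

For larger values, Jensen's inequality and the moment generating function bound give $\mathbb Ee^{|\xi|/M}\le2e^{2z}$. Since $y^2\le9e^{y/4}$ for $y\ge0$, we have $y^2\mathbf 1\{y>4z\}\le9e^{y-3z}$. Combining the two ranges,
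$$\mathbb E\xi_{Tj}^2\le8\bar nv\sum_{i\in T}I(U_{ij};S_T)+18M^2e^{-z}.\tag{21}$$

We next bound the higher-order terms. A given set of $r$ senders lies in a single group with probability $G^{1-r}$. If $\Delta_j\le G$, the last double sum in (20) therefore has mean, over all partitions, at most
$$\sum_{r\ge2}G^{1-r}\frac{\Delta_j^r}{r!}\le\frac{\Delta_j^2}G.$$

Insert (21) into (20) and average over balanced partitions. This conditioning at most doubles the mean of a nonnegative quantity. For $\Delta_j\le G$, we obtain
$$D(Q_j\|Q)\le\Xi_j+\frac{4\Delta_j^2}G,\qquad \Xi_j\triangleq32nv\,\mathbb E_T\sum_{i\in T}I(U_{ij};S_T)+72GM^2e^{-z}.$$
Now $L\le\sqrt n\le G$, so $\sqrt{GL}\le G$. Treating the cases $\Delta_j\le\sqrt{GL}$ and $\Delta_j>\sqrt{GL}$ separately, we get for every $j$
$$\min\Big\{1,\frac{D(Q_j\|Q)}L\Big\}\le\frac{\Xi_j}L+\frac{4\Delta_j}{\sqrt{GL}}.$$

By Lemma 5 and (17)–(19), the sum of the right side over $j$, divided by $d$, is at most
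$$\frac{Cv}\lambda+72ne^{-z}+\frac{CM^2\ell}\lambda\sqrt{\frac LG}\ \le\ \frac{Cv}\lambda\big(1+\ell\,n^{1/13-1/12}\big)+\frac1n$$
for large $n$. The factor in parentheses is bounded, and the estimate is uniform in $\theta$. □

*Proof of Theorem 2.* In each step we choose $\mu$ and $w$ so that $n\tau\le1/4$ and $\mathcal D\le1/16$. Lemma 4 then gives $\mathcal R\ge k\mu^2/104$.

*Step 1: the term $L/n$.* Take $w=\infty$, so that $\tau=0$ and $D(Q_j\|Q)\le n\mu^2/2$. The choice $\mu^2=\min\{B^2,L/(8n)\}$ is admissible.

*Step 2: the case $n\ge\max\{n_0,L^2\}$ and $\lambda\le n$.* Take $w=3\sqrt{\log n}$ and $\mu^2=\min\{B^2,c\log(1+\lambda)\}$. For small $c$, Lemma 6(c) applies, and $v\le(1+\lambda)^c-1\le c\lambda$. So this choice is admissible when $c$ is small and $n_0$ is large.

*Step 3: a bound for all parameters.* Put $\bar\ell=\ell+\log(1+\lambda)$, and take
$$w=4\sqrt{\bar\ell},\qquad \mu_0=w^{-1}\log\big(1+\sqrt{c\lambda/\ell}\big),\qquad \mu=\min\{B,\mu_0\}.$$
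Then $\mu\le\sqrt{\bar\ell}$, so $n\tau\le ne^{-6\bar\ell}\le\frac14$. Also $M^2\le c\lambda/\ell$, so Lemma 6(a) shows that this choice is admissible for small $c$.

We have $\bar\ell\le\ell(1+\log(1+\lambda))$ and $\log^2(1+\sqrt\lambda)\asymp\log(1+\lambda)\,(1+\log(1+\lambda))$. Using $\log(1+ay)\ge a\log(1+y)$ for $0\le a\le1$, we find
$$\mu_0^2\ge c\,\ell^{-2}\log(1+\lambda).$$
If $n<n_0$, the factor $\ell^{-2}$ is bounded below. If $\lambda\ge\sqrt n$, then $\ell\le C\sqrt\lambda$ and $\bar\ell\le C\log(1+\lambda)$, so
$$\mu_0^2\ge\frac{\log^2(1+c\lambda^{1/4})}{C\log(1+\lambda)}\ge c\log(1+\lambda).$$

Steps 2 and 3 cover all cases of the theorem for the term $\log(1+\lambda)$. Taking the maximum with Step 1 completes the proof. □

*Proof of Proposition 2.* Lemma 4 applies with $Y$ equal to the list of messages. In the proof of Lemma 6(a), let $Y_i$ be the message of sender $i$. Then $\sum_jI(U_{ij};Y_i)\le H/n$, so $\mathcal D\le CM^2\ell/(n\lambda)$. Repeat Step 3 above with $n\lambda$ in place of $\lambda$. □

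### C. The leading constant

*Proof of Theorem 3.* The hypotheses imply $n\to\infty$ and $kL/E\le1/n$. They also give $\lambda\le2d/(nk)$, so $L\to\infty$. Fix $\epsilon\in(0,\delta)$.

For the upper bound, take $\mu^2=(1+\epsilon)\log\lambda$ and $t=2\mu$ in Lemma 3. Since $\Pr\{W>\mu\}\ge c\mu^{-1}e^{-\mu^2/2}$, the square of the second term in (10), divided by $\mu^2$, is at most
$$C\Big(\frac{\lambda^{1+\epsilon}L}n+\mu^2\lambda^{-\epsilon}\Big)\to0.$$
Hence $\mathcal R\le(1+\epsilon+o(1))\,k\log\lambda$.

For the lower bound, take $\mu^2=(1-\epsilon)\log\lambda$, so that $\mu\le B$ and $v\le\lambda^{1-\epsilon}$. We show that $n\tau\to0$ and $\mathcal D\to0$, uniformly over schemes. When $\log\lambda\le10^{-4}\log n$, this follows from Lemma 6(c).

Otherwise take $w=\mu/2+\sqrt{2.2\log n}$. Then $n\tau=n^{-0.1}$ and $v\ell L/\lambda\le\lambda^{-\epsilon}n^{o(1)}\to0$. With $y=\mu/\sqrt{\log n}\le1$, and using $\log\lambda\ge\mu^2$,
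$$\log\frac M{n\lambda}\le\Big(\sqrt{2.2}\,y-1-\frac{y^2}2\Big)\log n\le-0.01\log n.$$
So Lemma 6(b) gives $\mathcal D\to0$.

In both cases, (16) and $L\to\infty$ give $\mathcal R\ge((1-\epsilon)^4-o(1))\,k\log\lambda$. Let $\epsilon\downarrow0$. □

### D. Auxiliary lemmas

An $m\times q$ matrix of independent uniform signs, or of independent standard Gaussians, has norm at most $\sqrt m+C(\sqrt q+z)$ with probability at least $1-2e^{-z^2}$ [16, Thm. 4.6.1]. Take $z^2=5q\log(ed/q)$ and a union bound over column sets. An $m\times d$ matrix of either kind then satisfies, with probability at least $0.9$,
$$\|A_S\|\le\sqrt m+C\sqrt{|S|\log(ed/|S|)}\qquad\text{for all nonempty }S.\tag{22}$$

*Proof of Lemma 1.* Draw $A$ with independent uniform signs. Parts (a) and (b) follow from (22).

For a unit vector $u$, we have $\mathbb E\langle a_r,u\rangle^4\le3$. The Paley–Zygmund inequality gives $\Pr\{|\langle a_r,u\rangle|\ge\frac12\}\ge\frac3{16}$. Take a $\frac1{32}$-net of the unit sphere on each support of size $\min\{2k,d\}$. Together these nets have at most $e^{2kL}65^{2k}$ points. By Hoeffding's inequality, with probability at least $0.9$ every net point $u'$ has at least $m/8$ rows with $|\langle a_r,u'\rangle|\ge\frac12$.

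Given $u$, choose $u'$ within $\frac1{32}$ of it on a common support. By (a), at most $m/32$ rows have $|\langle a_r,u-u'\rangle|>\frac14$, and at most $m/32$ have $|\langle a_r,u\rangle|>8$. Removing these rows leaves at least $m/16$, which proves (c). □

*Proof of Lemma 2.* We have $|\mathcal Z|\le\binom dk(1+4B)^k\le e^{4k\Lambda}$. Draw independent $b_r\sim\mathcal N(0,I_d)$ and set
$$\Gamma_0(x)=m^{-1/2}\big(e^{\iota\langle b_r,x\rangle/R}\big)_{r\le m}.$$
The Lipschitz bound follows from (22).

If $\|x-x'\|\ge2R$, then $\langle\Gamma_0(x),\Gamma_0(x')\rangle$ is an average of $m$ independent cosines, each with mean at most $e^{-2}$. By Hoeffding's inequality, it exceeds $\frac14$ with probability at most $e^{-cm}$. A union bound over pairs in $\mathcal Z$ completes the proof. □
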